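# A Convexity Criterion for Definite Systems of $2r$ Real or $4r-1$ Complex Quadratic Matrix Functions of Order $r$

Claude

*Autonomous unpublished manuscript*

**Abstract** Beck proved that $r+1$ real, or $2r+1$ complex, quadratic matrix (QM) functions of an $n\times r$ variable have a convex image if $n\ge2$ and their matrices have a positive definite combination. Under the same definiteness assumption, we give a necessary and sufficient condition for convexity that holds for up to $2r$ real or $4r-1$ complex functions. The image is nonconvex exactly when some combination of the functions, with a semidefinite matrix of corank one, exposes a hollow paraboloid. One more function is allowed when $n\ge3$ and $r\ge2$ (real case) or $r\ge3$ (complex case). The count is best possible in these cases and for $n=2$. For definite quadratic matrix programs with up to $2r$ real or $4r-1$ complex constraints, we characterize when the semidefinite relaxation is tight for all right-hand sides, and we derive an S-lemma. For Beck's original number of functions, we characterize convexity without any definiteness assumption.

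**Keywords** Quadratic matrix functions · Convexity of quadratic maps · Semidefinite relaxation · S-lemma · Vietoris–Begle theorem

## 1 Introduction

We study the image of a mapping $g=(g_1;\dots;g_m)$ whose components are *quadratic matrix (QM) functions* of order $r$:

$$g_i(Z)=\mathrm{Tr}(Z^*A_iZ)+2\Re(\mathrm{Tr}(B_i^*Z))+c_i,\qquad Z\in\mathbb F^{n\times r}.\tag{1}$$

The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$, and $A_i=A_i^*\in\mathbb F^{n\times n}$, $B_i\in\mathbb F^{n\times r}$, $c_i\in\mathbb R$. Put $\theta=1$ for $\mathbb F=\mathbb R$ and $\theta=2$ for $\mathbb F=\mathbb C$. We call $g$ *definite* if some real linear combination of the $A_i$ is positive definite.

Extending a theorem of Polyak [3], Beck [1, Theorem 3.4] showed that a definite mapping has a closed convex image if $n\ge2$ and $m\le\theta r+1$. He also obtained a tight semidefinite relaxation (SDR) and an S-lemma for $\theta r$ constraints [1, 2]. With $\theta r+2$ functions the image can be nonconvex, so beyond Beck's bound the question is to determine which mappings have a convex image.

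Three lines of work bear on this question.

(i) *Tight relaxations.* Beck, Drori and Teboulle [4] allow more constraints when the linear terms involve only part of the columns of $Z$. Wang and Kılınç-Karzan [5] prove that, for $r$ real constraints, the SDR describes the convex hull of the epigraph. For $r=1$ and one constraint above Beck's bound, exact tests for a relaxation gap are given in [6, 7].

(ii) *Exact criteria in special cases.* Flores-Bazán and Opazo [8] characterize convexity for two real quadratic functions; see also [9]. Xia, Wang and Sheu [10] treat one quadratic function together with affine ones. For functions with the common quadratic part $\|x\|^2$, which corresponds to $n=1$, see [11].

(iii) *Conditions on the boundary.* Gutkin, Jonckheere and Karow [12] study the convexity of joint numerical ranges by a topological argument, assuming that the extreme eigenvalue has constant multiplicity. Dymarsky [13, 14] adapts the argument to nonhomogeneous mappings without *flat edges*, that is, mappings for which no nontrivial combination of the components has more than one minimizer. Conversely, Dymarsky, Gryazina, Volodin and Polyak [15, Proposition 5.1] use a parabolic flat edge as a certificate of nonconvexity.

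The conditions in (iii) leave undecided the mappings that have flat edges but no such certificate. Our main result closes this gap for QM mappings with up to about twice Beck's number of components. We define a matrix version of the certificate of [15], called a *hollow multiplier*, and prove that a definite mapping with

$$m\le\theta(2r-1)+1$$

has a convex image if and only if it has no hollow multiplier. If $n\ge3$ and $r>\theta$, the bound increases by one. In Beck's range a dimension count rules out hollow multipliers, so his theorem is a special case. The new range is strictly larger for every $r\ge2$.

The proof starts from the topological idea of [12, 13]. As in the work of Agrachev and Lerario [16], it uses spaces that project onto the sphere of multipliers. The new step is to deform degenerate flat edges inside the image, along a highly connected family of directions.

Section 2 introduces hollow multipliers. Section 3 contains the main theorem, examples on its sharpness, and a criterion for $m\le\theta r+1$ that needs no definiteness. Section 4 treats the SDR and the S-lemma. The topological arguments are given in the appendices.

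**Notation** We use the real inner product $\langle Z,T\rangle=\Re\,\mathrm{Tr}(Z^*T)$ and its norm. The unit sphere and closed unit ball of $\mathbb F^{n\times r}$ are $\mathbb S$ and $\mathbb B$. For a subspace $V\subseteq\mathbb F^n$, $V^r$ is the space of $n\times r$ matrices with all columns in $V$. For $\lambda\in\mathbb R^m$ we write $g_\lambda=\sum\lambda_ig_i$, $A(\lambda)=\sum\lambda_iA_i$ and $B(\lambda)=\sum\lambda_iB_i$. For Hermitian $S$, $a(S)$ is the vector with entries $\mathrm{Tr}(A_iS)$. A semicolon stacks entries vertically, and $A^\dagger$ is the pseudoinverse of $A$.

## 2 Review and Extension: QM Mappings and Their Faces

### 2.1 The Image and Its Semidefinite Relaxation

As in [1], let

$$F=\{g(Z):Z\in\mathbb F^{n\times r}\},\qquad W=\{(\mathrm{Tr}(M(g_i)U))_{i=1}^m:\ U\succeq0,\ [U]_r=I_r\},$$

where $M(g_i)=\begin{pmatrix}A_i&B_i\\B_i^*&\frac{c_i}{r}I_r\end{pmatrix}$ and $[U]_r$ is the lower right $r\times r$ block of $U$.

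**Lemma 2.1** *We have*

$$W=\{g(Z)+a(S):Z\in\mathbb F^{n\times r},\ S\succeq0\}=\operatorname{conv}F.\tag{2}$$

*If $g$ is definite, then $F$ and $W$ are closed.*

*Proof* The admissible matrices are $U=\begin{pmatrix}ZZ^*+S&Z\\Z^*&I_r\end{pmatrix}$ with $S\succeq0$, which gives the first equality. The set $W$ is convex and contains $F$. If $S=\frac1n\sum_{j=1}^nv_jv_j^*$ and $u\in\mathbb F^r$ is a unit vector, then $g(Z)+a(S)$ is the average of the $2n$ points $g(Z\pm v_ju^*)$. This gives the second equality.

If $A(\gamma)\succ0$, then $g_\gamma(Z)+\mathrm{Tr}(A(\gamma)S)$ has compact sublevel sets on $\{(Z,S):S\succeq0\}$. Closedness follows. □

In particular, $F$ is convex if and only if $F=W$.

Recall that $g_\lambda$ is bounded below exactly when $A(\lambda)\succeq0$ and $A(\lambda)Z_0+B(\lambda)=0$ for some $Z_0$. Its minimizers then form the set $Z_0+E^r$, where $E=\ker A(\lambda)$. A point $g(Z)+a(S)$ with $S\succeq0$ minimizes $\lambda^Ty$ over $W$ exactly when $Z\in Z_0+E^r$ and the range of $S$ lies in $E$.

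### 2.2 Flats and Hollow Multipliers

A *flat* is a set $L(Z,v)=\{Z+vu^*:u\in\mathbb F^r\}$ with $0\ne v\in\mathbb F^n$. On a flat,

$$g(Z+vu^*)=g(Z)+\Lambda_{Z,v}(u,\|u\|^2),\tag{3}$$

where $\Lambda_{Z,v}:\mathbb F^r\times\mathbb R\to\mathbb R^m$ is the real-linear map

$$\Lambda_{Z,v}(u,t)=\big(2\Re(v^*(A_iZ+B_i)u)+t\,v^*A_iv\big)_{i=1}^m.$$

The flat is *nondegenerate* if $\Lambda_{Z,v}$ is injective, and *degenerate* otherwise. By (3), a flat $L$ is nondegenerate exactly when $g(L)$ has affine dimension $\theta r+1$. The notion therefore does not depend on the choice of $Z$ and $v$.

**Definition 2.1** A vector $\lambda\in\mathbb R^m$ is a *hollow multiplier* of $g$ if the set of minimizers of $g_\lambda$ is a nondegenerate flat. Equivalently, for some $v\neq0$ and $Z$:

- (H1) $A(\lambda)\succeq0$ and $\ker A(\lambda)=\mathbb Fv$;
- (H2) $A(\lambda)Z+B(\lambda)=0$;
- (H3) the $m$ pairs $\big(v^*A_iv,\ v^*(A_iZ+B_i)\big)$ span $\mathbb R\times\mathbb F^{1\times r}$ over $\mathbb R$.

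One may always take $Z=-A(\lambda)^\dagger B(\lambda)$. The value $\lambda=0$ can occur only if $n=1$.

The existence of a hollow multiplier is unaffected by invertible affine transformations of $\mathbb R^m$, and by substitutions $Z\mapsto PZ+Z_0$ with $P$ invertible. A hollow multiplier of a subfamily of the $g_i$, padded with zeros, is a hollow multiplier of $g$.

**Lemma 2.2**

(i) *If $L(Z,v)$ is degenerate, then $g(Z)+\Lambda_{Z,v}(u,t)\in F$ whenever $t\ge\|u\|^2$.*

(ii) *If $\lambda$ is a hollow multiplier with flat $L(Z,v)$, then $y=g(Z)+a(vv^*)$ satisfies $\lambda^Ty=\min g_\lambda$ and $y\in W\setminus F$.*

*Proof* (i) The closed convex set $\Pi=\{(u,t):t\ge\|u\|^2\}$ contains no line. From any of its points we can therefore reach its boundary by moving along the kernel of $\Lambda_{Z,v}$. Now apply (3).

(ii) The first assertion follows from $A(\lambda)v=0$, and $y\in W$ by (2). If $y=g(Z')$, then $Z'$ minimizes $g_\lambda$, so $Z'=Z+vu^*$ for some $u$. By (3) and injectivity, $(u,\|u\|^2)=(0,1)$, which is impossible. □

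Thus a hollow multiplier exposes the solid paraboloid $g(Z)+\Lambda_{Z,v}(\Pi)$ as a face of $W$, and only the surface of this paraboloid belongs to $F$. For $r=1$ and $\mathbb F=\mathbb R$, this is the certificate of [15].

## 3 Convexity of the Image of QM Mappings

Define

$$m_*=\begin{cases}\theta(2r-1)+2,& n\ge3\text{ and }r>\theta,\\ \theta(2r-1)+1,&\text{otherwise.}\end{cases}$$

### 3.1 The Convexity Criterion for Definite Mappings

We first consider the image of the sphere $\mathbb S$ under a QM mapping $f=(f_1;\dots;f_k)$, with data denoted as in (1). For a unit vector $v\in\mathbb F^n$, set

$$\Phi(v,Z)=f(Z)+(1-\|Z\|^2)\,a(vv^*),$$

and define the real-linear map $G_{v,Z}:\mathbb F^r\to\mathbb R^k$ by

$$G_{v,Z}u=\Big(2\Re\big(v^*[(A_i-(v^*A_iv)I_n)Z+B_i]u\big)\Big)_{i=1}^k .$$

When $\Phi(v,Z+vu^*)$ is expanded, the terms in $\|u\|^2$ cancel, and we obtain

$$\Phi(v,Z+vu^*)=\Phi(v,Z)+G_{v,Z}u.\tag{4}$$

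**Lemma 3.1** *Let $\|v\|=1$ and $Z\in\mathbb B$.*

(i) *$\Phi(v,Z)\in\operatorname{conv}f(\mathbb S)$.*

(ii) *If $G_{v,Z}$ is not injective, then $\Phi(v,Z)\in f(\mathbb S)$.*

(iii) *$L(Z,v)$ is nondegenerate for $(f;\|\cdot\|^2)$ if and only if $G_{v,Z}$ is injective.*

(iv) *If $T\in\mathbb F^{n\times r}$ and $Tu\in\mathbb Fv$, then $G_{v,Z+T}u=G_{v,Z}u$.*

*Proof* For $u\ne0$, the line $\{Z+svu^*:s\in\mathbb R\}$ meets $\mathbb B$ in a segment that contains $Z$ and has its endpoints in $\mathbb S$. The map $\Phi(v,\cdot)$ equals $f$ at the endpoints. By (4), it is affine on the segment, and constant if $G_{v,Z}u=0$. This proves (i) and (ii).

The mapping $(\Phi(v,\cdot);\|\cdot\|^2)$ is an invertible affine transform of $(f;\|\cdot\|^2)$. Its map $\Lambda_{Z,v}$ is $(u,t)\mapsto(G_{v,Z}u;\,2\Re(v^*Zu)+t)$, which gives (iii). Finally, (iv) follows from $v^*(A_i-(v^*A_iv)I_n)v=0$. □

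**Theorem 3.1** (Convexity of the Image of the Sphere) *Let $n\ge2$, and let $f$ consist of $k\le m_*-1$ QM functions of order $r$. Then $f(\mathbb S)$ is convex if and only if $(f;\|\cdot\|^2)$ has no hollow multiplier whose flat meets the interior of $\mathbb B$.*

*Proof* See Appendix B. □

The main result follows by slicing.

**Theorem 3.2** (Convexity Criterion for Definite QM Mappings) *Let $g_1,\dots,g_m$ be QM functions of order $r$ on $\mathbb F^{n\times r}$. Suppose that $A(\gamma)\succ0$ for some $\gamma\in\mathbb R^m$ and that $m\le m_*$. Then $F$ is closed, and the following statements are equivalent:*

(i) *$F$ is convex.*

(ii) *$F=W$.*

(iii) *$g$ has no hollow multiplier.*

*If $n\ge2$, they are also equivalent to:*

(iv) *$F$ contains the relative boundary of $W$.*

*Proof* Closedness and (i)⇔(ii) follow from Lemma 2.1. Lemma 2.2(ii) gives (ii)⇒(iii), and (ii)⇒(iv) holds because $W$ is closed. If $n\ge2$, a hollow multiplier has $A(\lambda)\ne0$, so $\lambda^Ty$ is not constant on $W$. The point in Lemma 2.2(ii) then lies on the relative boundary of $W$, which proves (iv)⇒(iii).

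It remains to prove (iii)⇒(ii). If $n=1$, the whole space is a flat. It is degenerate, since otherwise $\lambda=0$ would be hollow. Lemma 2.2(i) and (2) give $F=W$.

Let $n\ge2$. An invertible affine transformation of $\mathbb R^m$ and a substitution $Z\mapsto PZ+Z_0$ bring $g$ to the form $(f;\|\cdot\|^2)$. Take $y=g(Z)+a(S)\in W$, so that $y_m=\|Z\|^2+\mathrm{Tr}\,S$. If $y_m=0$, then $y=g(0)$. Otherwise we rescale the variable and the last component to get $y_m=1$. Then

$$S=(1-\|Z\|^2)\sum_jp_jv_jv_j^*$$

for some unit vectors $v_j$ and weights $p_j\ge0$ with sum one. By Lemma 3.1(i),

$$(y_1;\dots;y_{m-1})=\sum_jp_j\Phi(v_j,Z)\in\operatorname{conv}f(\mathbb S).$$

By (iii) and Theorem 3.1, $f(\mathbb S)$ is convex. Hence $y\in F$. □

**Remark 3.1** Let $n\ge2$ and $m\le\theta r+1$. A hollow multiplier would be nonzero, so the image of its flat would lie in a hyperplane of $\mathbb R^m$ and have dimension at most $\theta r$. This contradicts nondegeneracy. Statement (iii) therefore holds automatically, and we recover [1, Theorem 3.4].

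### 3.2 Examples and Sharpness

Hollow multipliers appear as soon as Beck's bound is exceeded.

**Example 3.1** Let $n\ge2$ and let $z_1$ be the first row of $Z$. Take the $\theta r$ real coordinates of $z_1$ together with $\|z_1\|^2$ and $\|Z\|^2$. These $\theta r+2$ functions form a definite mapping. The minimizers of $\|Z\|^2-\|z_1\|^2$ form a nondegenerate flat, so the image is nonconvex.

In the next example the criterion is verified from the linear terms alone.

**Example 3.2** Let $\mathbb F=\mathbb R$ and let $p\le\min\{n,r\}$ be odd. Suppose that the first $p$ columns of each $B_i$ have the form $(K_i;0)$, where $K_i$ is a skew-symmetric $p\times p$ matrix. The other columns are arbitrary.

Let $\lambda$ and $v$ satisfy (H1) and (H2), and let $v'$ consist of the first $p$ entries of $v$. Put $K(\lambda)=\sum\lambda_iK_i$. From $v^TB(\lambda)=0$ we get $K(\lambda)v'=0$. If $v'\ne0$, set $u'=v'$. Otherwise let $u'$ be a nonzero null vector of $K(\lambda)$, which exists because $p$ is odd.

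Then $u=(u';0)\in\mathbb R^r$ satisfies $B(\lambda)u=0$ and $v^TB_iu=0$ for all $i$. With $Z=-A(\lambda)^\dagger B(\lambda)$ we obtain $\Lambda_{Z,v}(u,0)=0$, so $\lambda$ is not hollow. Every definite mapping of this form with $m\le m_*$ therefore has a convex image. The case $p=1$ is the missing-column structure exploited in [4]. For $p\ge3$, the $B_i$ need not have a common null vector.

The last example shows where the criterion stops being valid.

**Example 3.3** Let $n\ge2$. Write the first two rows of $Z$ as $(z,Z')$, with $z\in\mathbb F^2$ and $Z'\in\mathbb F^{2\times(r-1)}$. Let $g$ consist of the real coordinates of the Hermitian matrix $zz^*+Z'Z'^*$ and of $Z'$. Their number is

$$(\theta+2)+2\theta(r-1)=\theta(2r-1)+2.$$

If $n\ge3$, add the squared norm of the remaining rows as one further component.

The mapping is definite. Its image is nonconvex, because on the section $Z'=0$ the first matrix ranges over the positive semidefinite $2\times2$ matrices of rank at most one. On the other hand, every $B_i$ has a zero first column. For $Z=-A(\lambda)^\dagger B(\lambda)$ this gives $\Lambda_{Z,v}(e_1,0)=0$, where $e_1$ is the first coordinate vector. Hence there is no hollow multiplier.

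Consequently, $m_*$ cannot be increased in Theorem 3.2 when $n=2$, or when $n\ge3$ and $r>\theta$. For $n=1$ the proof works for every $m$. For $n\ge3$ and $r\le\theta$, the single value $m=\theta(2r-1)+2$ is not settled here.

### 3.3 The Image of $\theta r+1$ QM Functions without Definiteness

For Beck's number of functions, convexity can be characterized without either of his two other assumptions. For $r=1$ and $\mathbb F=\mathbb R$, characterizations of this kind are given in [8, 9]. The exceptional mappings below belong to the class studied in [10].

**Theorem 3.3** (Convexity without Definiteness) *Let $m\le\theta r+1$. Then $F$ is nonconvex if and only if, after an invertible linear transformation of $\mathbb R^m$, the following three conditions hold:*

(a) *$g_1,\dots,g_{m-1}$ are affine;*

(b) *$A_m$ has a positive eigenvalue;*

(c) *$g_m$ is bounded above on some nonempty level set of $(g_1;\dots;g_{m-1})$.*

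*In particular, $F=W$ whenever two of the matrices $A_i$ are linearly independent.*

*Proof* Suppose that (a)–(c) hold. Take $Z$ in the level set and $v$ with $v^*A_mv>0$. Then $g(Z)+t\,a(vv^*)\in W\setminus F$ for large $t$.

Conversely, let $y\in W\setminus F$, and put $\varphi(p)=p+\theta p(p-1)/2$. We use Pataki's rank bound [17], in the form of [1, Theorem 2.1]: a feasible system of fewer than $\varphi(p+1)$ real linear equations in a positive semidefinite matrix has a solution of rank at most $p$. The relation $y\in W$ involves $m+\varphi(r)\le\varphi(r+1)<\varphi(r+2)$ equations, so it has a solution $U$ of rank at most $r+1$. Since $\operatorname{rank}U=r+\operatorname{rank}S$, we get

$$y=g(Z_0)+a(vv^*)$$

for some $Z_0$ and $v$. Here $a(vv^*)\ne0$ because $y\notin F$. Choose coordinates in $\mathbb R^m$ with $a(vv^*)=(0;\dots;0;1)$. Then (b) holds.

Let $\mathcal Z$ be the set of all $Z$ for which the system

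$$y=g(Z)+\Lambda_{Z,v}(u,t),\qquad t\ge\|u\|^2,\tag{5}$$

has a solution $(u,t)$. It contains $Z_0$. For $Z\in\mathcal Z$, Lemma 2.2(i) shows that $\Lambda_{Z,v}$ is injective. Hence $m=\theta r+1$ and $\Lambda_{Z,v}$ is bijective. Moreover, $t>\|u\|^2$ by (3), because $y\notin F$. It follows that $\mathcal Z$ is open.

The last coordinate of (5) gives $t\le C(1+\|Z\|^2+(1+\|Z\|)\sqrt t)$, and therefore

$$\|u\|^2\le t\le C'(1+\|Z\|^2),\tag{6}$$

with constants independent of $Z$. Thus $\mathcal Z$ is also closed, and $\mathcal Z=\mathbb F^{n\times r}$.

The first $m-1$ coordinates of $\Lambda_{Z,v}(u,t)$ are $Ru+b(Zu)$, where

$$Ru=(2\Re(v^*B_iu))_{i<m},\qquad b(z)=(2\Re(v^*A_iz))_{i<m}.$$

For every $Z$, the map $u\mapsto Ru+b(Zu)$ is a bijection from $\mathbb F^r$ to $\mathbb R^{m-1}$. In particular, $R$ is bijective. If $b(z)\ne0$ for some $z$, choose $u\ne0$ with $Ru=-b(z)$, and then $Z$ with $Zu=z$. This contradicts injectivity, so $b=0$.

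Now $(y_i-g_i(Z))_{i<m}=Ru$ grows at most linearly in $Z$ by (6), which proves (a). The level set $\{Z:g_i(Z)=y_i,\ i<m\}$ contains $Z_0$. On this set $u=0$, so $g_m(Z)=y_m-t<y_m$. This proves (c). □

## 4 Tightness of the Semidefinite Relaxation and an S-Lemma

Let $f=(f_0;\dots;f_k)$ be a QM mapping of order $r$, and let $\mathcal I,\mathcal E$ partition $\{1,\dots,k\}$. Consider the problem

$$\text{(QMP)}\qquad\min\{f_0(Z):\ f_i(Z)\le\alpha_i\ (i\in\mathcal I),\ \ f_i(Z)=\alpha_i\ (i\in\mathcal E)\}.$$

Its relaxation (SDR) replaces each $f_i(Z)$ by $\mathrm{Tr}(M(f_i)U)$, with $U\succeq0$ and $[U]_r=I_r$. We use the regularity condition of [1]:

$$A_0+\sum_{i=1}^k\gamma_iA_i\succ0\quad\text{for some }\gamma\in\mathbb R^k\text{ with }\gamma_i\ge0\ (i\in\mathcal I).\tag{7}$$

### 4.1 Lifting a Hollow Multiplier from a Face

We will apply Theorem 3.2 to a face of $W$. The next lemma transfers the resulting multiplier to the whole mapping.

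**Lemma 4.1** *Suppose that the minimizers of $g_\lambda$ form the set $Z_0+E^r$ with $E\ne\{0\}$, and let the columns of $Q$ be a basis of $E$. If the mapping $X\mapsto g(Z_0+QX)$ has a hollow multiplier $\mu$, then $g$ has a hollow multiplier.*

*Proof* After a substitution, we may split the rows as $Z=(Z_1;Z_2;u^*)$, so that $g_\lambda$ is minimized on $\{Z_1=0\}$ and the flat of $\mu$ is $L=\{Z_1=0,\ Z_2=0\}$. The first two blocks may be empty. In this proof, numerical subscripts refer to these blocks. We have

$$A(\lambda)=\operatorname{diag}(P,0,0),\quad P\succ0,\quad B(\lambda)=0,\quad A(\mu)_{22}\succ0,$$

while $A(\mu)_{23}$, $A(\mu)_{33}$, $B(\mu)_2$ and $B(\mu)_3$ vanish.

For $(\varepsilon,\nu)$ near $(0,\mu)$, define $v=(v_1;v_2;1)$ and $Z=(Z_1;Z_2;0)$ by

$$\begin{aligned}Pv_1+\varepsilon(A(\nu)v)_1&=0,&(A(\nu)v)_2&=0,\\PZ_1+\varepsilon(A(\nu)Z+B(\nu))_1&=0,&(A(\nu)Z+B(\nu))_2&=0.\end{aligned}$$

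At $(0,\mu)$ these linear systems are block triangular with invertible diagonal blocks. Hence $v$ and $Z$ depend smoothly on $(\varepsilon,\nu)$, and at $(0,\mu)$ they equal $(0;0;1)$ and $0$. Put

$$\Psi(\varepsilon,\nu)=\big((A(\nu)v)_3,\ (A(\nu)Z+B(\nu))_3\big).$$

Since $\varepsilon(A(\nu)v)_3=v^*A(\lambda+\varepsilon\nu)v$, the first component is real for $\varepsilon\ne0$, and by continuity also for $\varepsilon=0$. Furthermore,

$$\Psi(0,\nu)=(A(\nu)_{33},B(\nu)_3)+O(\|\nu-\mu\|^2).$$

Thus $\Psi(0,\mu)=0$. Because $L$ is nondegenerate, the derivative with respect to $\nu$ at this point maps onto $\mathbb R\times\mathbb F^{1\times r}$. The implicit function theorem yields $\nu(\varepsilon)\to\mu$ with $\Psi(\varepsilon,\nu(\varepsilon))=0$.

For $\lambda'=\lambda+\varepsilon\nu(\varepsilon)$ we now have $A(\lambda')v=0$ and $A(\lambda')Z+B(\lambda')=0$. For small $\varepsilon>0$, the principal submatrix of $A(\lambda')$ on the first two blocks is positive definite: its first block is $P+O(\varepsilon)$, and the Schur complement is $\varepsilon A(\mu)_{22}+o(\varepsilon)$. Hence (H1) and (H2) hold. Condition (H3) holds for $L$, and it persists for small $\varepsilon$ by continuity. □

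### 4.2 Tightness for All Right-Hand Sides

Let $\mathcal J=\{0\}\cup\mathcal I$ and $\mathcal K=\{y\in\mathbb R^{k+1}:y_i\ge0\ (i\in\mathcal J),\ y_i=0\ (i\in\mathcal E)\}$.

**Theorem 4.1** (Criterion for a Tight Semidefinite Relaxation) *Suppose that* (7) *holds and that $k\le\theta(2r-1)+1$. The following statements are equivalent:*

(i) *For every $\alpha$ for which* (SDR) *is feasible,* (QMP) *has an optimal solution and the two optimal values agree.*

(ii) *$f(\mathbb F^{n\times r})+\mathcal K$ is convex.*

(iii) *$f$ has no hollow multiplier with $\lambda_i>0$ for all $i\in\mathcal J$.*

*Proof* Append to $Z$ a slack row $s_i\in\mathbb F^{1\times r}$ for each $i\in\mathcal J$. Set $g_i=f_i(Z)+\|s_i\|^2$ for $i\in\mathcal J$, and $g_i=f_i(Z)$ for $i\in\mathcal E$. The sets associated with this QM mapping are

$$F=f(\mathbb F^{n\times r})+\mathcal K,\qquad W=\operatorname{conv}f(\mathbb F^{n\times r})+\mathcal K.$$

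In (7) we may take $\gamma_i>0$ for $i\in\mathcal I$. The multiplier $(1;\gamma)$ then shows that $g$ is definite. Hence $F$ and $W$ are closed, and $(1;\gamma)^Ty$ is bounded below on them.

The optimal values of (QMP) and (SDR) are $\inf\{t:(t;\alpha)\in F\}$ and $\inf\{t:(t;\alpha)\in W\}$. Each is attained when the problem is feasible, and both sets are stable under increasing $t$. So (i) is equivalent to $F=W$, and therefore to (ii).

The matrix of $g_\lambda$ is $\operatorname{diag}(A(\lambda),(\lambda_i)_{i\in\mathcal J})$. Suppose that it is positive semidefinite of corank one. If $\lambda_i=0$ for some $i\in\mathcal J$, then only $s_i$ varies along a minimizing flat. The image of that flat is a ray, so the flat is degenerate. If $\lambda_i>0$ for all $i\in\mathcal J$, the minimizers of $g_\lambda$ are those of $f_\lambda$ with zero slack rows. Thus (iii) says exactly that $g$ has no hollow multiplier, and Lemma 2.2(ii) gives (ii)⇒(iii).

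Suppose finally that (i) fails for some $\alpha$, and let $t$ be the optimal value of (SDR). Then $y=(t;\alpha)$ lies in $W\setminus F$ and is not an interior point of $W$. Choose $\lambda\ne0$ such that $y$ minimizes $\lambda^T(\cdot)$ over $W$, and let $\tilde g$ be the restriction of $g$ to the minimizers of $g_\lambda$.

By Sect. 2.1, $y$ belongs to the convex hull of the image of $\tilde g$. That image is therefore nonconvex, and in particular the minimizer is not unique. Since $\lambda^T\tilde g$ is constant, one component of $\tilde g$ is an affine function of the others. Deleting it leaves a definite QM mapping with $k\le\theta(2r-1)+1$ components and a nonconvex image. By Theorem 3.2 this mapping has a hollow multiplier, and hence so does $\tilde g$. By Lemma 4.1, $g$ has one as well, so (iii) fails. □

**Remark 4.1** If $k\le\theta r$, the dimension count of Remark 3.1 shows that (iii) always holds. This recovers the tightness assertion of [1, Corollary 2.1]. For $r=1$, the number of constraints in Theorem 4.1 is the one considered in [6, 7].

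The bound on $k$ is best possible for every $r$ and both fields. Take $f_0=0$, and use the $\theta(2r-1)+2$ functions of Example 3.3 with $n=2$ as equality constraints. Then (7) and (iii) hold, but (i) and (ii) fail.

**Corollary 4.1** (S-Lemma) *Let $\mathcal I=\{1,\dots,k\}$ with $k\le\theta(2r-1)+1$. Suppose that* (7) *holds, that $f_i(\widehat Z)<0$ for some $\widehat Z$ and all $i\in\mathcal I$, and that $f$ has no hollow multiplier with all entries positive. Then the following statements are equivalent:*

(i) *$f_0(Z)\ge0$ whenever $f_i(Z)\le0$ for all $i\in\mathcal I$.*

(ii) *There are $\lambda_1,\dots,\lambda_k\ge0$ such that $f_0+\sum_{i=1}^k\lambda_if_i\ge0$ on $\mathbb F^{n\times r}$.*

*Proof* Clearly (ii) implies (i). By Theorem 4.1, the set $f(\mathbb F^{n\times r})+\mathbb R^{k+1}_+$ is convex. Under (i) it misses the open negative orthant. Separation gives a nonzero $\lambda\ge0$ with $f_\lambda\ge0$ everywhere. Evaluating at $\widehat Z$ shows that $\lambda_0>0$, and division by $\lambda_0$ gives (ii). □

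## Appendix A: A Connectivity Lemma

We use singular homology and Čech cohomology, with coefficients in $\mathbb Z_2$. A compact space is *$l$-acyclic* if it is nonempty and its reduced cohomology vanishes in all degrees at most $l$. Besides excision and the Mayer–Vietoris sequence, we need three standard facts.

- (T1) *Vietoris–Begle theorem* [18, Theorem 6.9.15]. If a continuous surjection $Y\to X$ of compact metric spaces has $(l-1)$-acyclic fibers, then $H^l(X)\to H^l(Y)$ is injective.
- (T2) *Alexander duality* [19, Theorem 3.44]. If $D$ is a nonempty proper compact semialgebraic subset of $S^{N-1}$, then $\widetilde H^l(D)\cong\widetilde H_{N-2-l}(S^{N-1}\setminus D)$.
- (T3) [19, Lemma 3.27]. If $\Omega$ is a closed manifold of dimension $p$ and $\Omega'\subseteq\Omega$ is open, then $H_l(\Omega,\Omega')=0$ for $l>p$.

Fix a unit vector $v\in\mathbb F^n$, a matrix $Z\in\mathbb F^{n\times r}$ and a real subspace $K\subseteq\mathbb F^r$. For an $\mathbb F$-subspace $V\subseteq\mathbb F^n$ containing $v$, put

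$$\begin{aligned}\Sigma(V)&=\{T\in V^r:\|T\|=1,\ \langle Z,T\rangle\ge0\},\\ D(V)&=\{T\in\Sigma(V):Tu\in\mathbb Fv\text{ for some }0\ne u\in K\}.\end{aligned}$$

The set $\Sigma(V)$ is a sphere or a closed hemisphere, so it is $(\theta r\dim V-2)$-acyclic.

**Lemma A.1** *Let $K\neq\{0\}$ and $\dim V\ge2$. Then $D(V)$ is $(\theta(2r-1)-2)$-acyclic. If $\dim V\ge3$ and $r>\theta$, it is $(\theta(2r-1)-1)$-acyclic.*

*Proof* Let $q=\dim V-1$ and $N=\theta r(q+1)$. The set $D(V)$ is compact and semialgebraic. It is nonempty because it contains $\Sigma(\mathbb Fv)$. Consider the open cones

$$\mathcal U=\{T\in V^r:Tu\notin\mathbb Fv\text{ for all }0\ne u\in K\},\qquad\mathcal H=\{T\in V^r:\langle Z,T\rangle<0\}.$$

If $\mathcal U$ is empty, then $D(V)=\Sigma(V)$ and both assertions hold. Assume that $\mathcal U$ is nonempty. The cone $\mathcal U\cup\mathcal H$ deformation retracts onto the complement of $D(V)$ in the unit sphere of $V^r$. We bound the degrees in which it has homology.

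*Step 1: Coordinates on $\mathcal U$.* There is an $\mathbb F$-basis $e_1,\dots,e_r$ of $\mathbb F^r$ such that

$$K=\operatorname{span}_{\mathbb F}(e_1,\dots,e_b)+\operatorname{span}_{\mathbb R}(e_{b+1},\dots,e_s),\qquad 0\le b\le s,\quad 1\le s\le r.$$

For $\mathbb F=\mathbb R$, take $b=0$. For $\mathbb F=\mathbb C$, take a complex basis of $K\cap\mathrm iK$, followed by a real basis of a complement $K'$ of this space in $K$. These vectors are independent over $\mathbb C$. Indeed, if $x,y\in K'$ and $x+\mathrm iy\in K\cap\mathrm iK$, then $y\in K\cap\mathrm iK$, so $y=0$ and then $x=0$.

Let $t_j$ be the orthogonal projection of $Te_j$ onto $V\cap v^\perp$, a space of real dimension $\theta q$. Then $T\in\mathcal U$ exactly when the list

$$t_1,\mathrm it_1,\dots,t_b,\mathrm it_b,\ t_{b+1},\dots,t_s$$

is independent over $\mathbb R$. The real Gram–Schmidt process turns it into an orthonormal list of the same form,

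$$w_1,\mathrm iw_1,\dots,w_b,\mathrm iw_b,\ w_{b+1},\dots,w_s.$$

Let $\kappa_j\ge j-1$ be the number of vectors preceding $w_j$. The set $\Omega$ of all such orthonormal lists is an iterated sphere bundle. It is thus a closed manifold of dimension

$$p=\sum_{j=1}^s(\theta q-1-\kappa_j).$$

Each $t_j$ is a positive multiple of $w_j$ plus a real combination of the preceding vectors. Use as further coordinates these coefficients, the components of $Te_1,\dots,Te_s$ along $v$, and the vectors $Te_{s+1},\dots,Te_r$. This gives a homeomorphism $\mathcal U\cong\Omega\times\Gamma$, where $\Gamma$ is open and convex. For a fixed point of $\Omega$, the matrix $T$ depends linearly on the point of $\Gamma$.

*Step 2: Homology of $\mathcal U\cup\mathcal H$.* The projection $\mathcal U\to\Omega$ is a homotopy equivalence. It maps the open set $\mathcal U\cap\mathcal H$ onto an open set $\Omega'$. The fibers of this restriction are convex, by the linearity just noted. A partition of unity combines locally constant sections into a section over $\Omega'$, and the fibers contract linearly onto that section. Hence $\mathcal U\cap\mathcal H\to\Omega'$ is also a homotopy equivalence.

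By excision and (T3),

$$H_l(\mathcal U\cup\mathcal H,\mathcal H)\cong H_l(\mathcal U,\mathcal U\cap\mathcal H)\cong H_l(\Omega,\Omega')=0\qquad(l>p).$$

Since $\mathcal H$ is convex or empty, $H_l(\mathcal U\cup\mathcal H)=0$ for $l>p$. By (T2), $D(V)$ is $(N-p-3)$-acyclic.

*Step 3: The count.* We have

$$N-p\ \ge\ \theta r+\sum_{j=1}^r\delta_j,\qquad\delta_j=\begin{cases}j,&j\le s,\\\theta q,&j>s.\end{cases}$$

Here $\delta_1=1$ and $\delta_j\ge\theta$ for $j\ge2$. Hence $N-p\ge\theta(2r-1)+1$, which proves the first assertion. If $q\ge2$ and $r>\theta$, then $r\ge2$ and $\delta_r>\theta$. The estimate improves by one, which proves the second. □

## Appendix B: Proof of Theorem 3.1

Suppose first that $(f;\|\cdot\|^2)$ has a hollow multiplier with flat $L(Z,v)$, where $\|Z\|<1$ and $\|v\|=1$. Lemma 2.2(ii), applied with the vector $(1-\|Z\|^2)^{1/2}v$, shows that $\Phi(v,Z)\notin f(\mathbb S)$. By Lemma 3.1(i), $f(\mathbb S)$ is nonconvex.

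For the converse, assume that there is no such multiplier and that $f(\mathbb S)$ is nonconvex. Delete, one at a time, components of $f$ that on $\mathbb S$ are affine functions of the remaining ones. Both assumptions are preserved, and we reach the case in which $C=\operatorname{conv}f(\mathbb S)$ has nonempty interior in $\mathbb R^k$. Since $\mathbb S$ is connected, $k\ge2$.

The set $C\setminus f(\mathbb S)$ is nonempty and open in $C$, so it meets the interior of $C$. After a translation,

$$0\in\operatorname{int}C,\qquad0\notin f(\mathbb S).\tag{8}$$

The definition of $m_*$ also gives

$$k\le2\theta r,\qquad k<\theta nr.\tag{9}$$

We construct compact spaces and maps $Y\to X\to S^{k-1}$, each inducing an injection on $H^{k-1}$. We then show that the composite induces the zero map.

*Step 1: The space $X$.* For $\mu\in S^{k-1}$, let $\sigma(\mu)$ be the smallest eigenvalue of $A(\mu)$, with eigenspace $E_\mu$. Let $\beta(\mu)=\min_{y\in C}\mu^Ty$. Both $\sigma$ and $\beta$ are continuous, and $\beta<0$ by (8). The QM function

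$$h_\mu(Z)=f_\mu(Z)+\sigma(\mu)(1-\|Z\|^2)$$

is convex, and it equals $\mu^T\Phi(v,Z)$ for every unit vector $v\in E_\mu$. It agrees with $f_\mu$ on $\mathbb S$, so by Lemma 3.1(i) its minimum over $\mathbb B$ is $\beta(\mu)$. Let $M_\mu$ be the convex set of its minimizers in $\mathbb B$.

If $M_\mu\subseteq\mathbb S$, then $M_\mu$ is a single point. Otherwise it contains a point $Z_0$ with $\|Z_0\|<1$. Such a point is an unconstrained minimizer of $h_\mu$, so

$$M_\mu=\mathbb B\cap(Z_0+E_\mu^r).\tag{10}$$

This is a ball of dimension $d_\mu=\theta r\dim E_\mu$, with boundary $M_\mu\cap\mathbb S$.

Call $(\mu,v,Z)$ *admissible* if $\mu\in S^{k-1}$, $v$ is a unit vector in $E_\mu$, and $Z\in M_\mu$. The equations $A(\mu)v=\sigma(\mu)v$ and $h_\mu(Z)=\beta(\mu)$ show that the admissible triples form a compact set. Define the compact space

$$X=\{(\mu,Z,(1-\|Z\|^2)vv^*):(\mu,v,Z)\text{ admissible}\}.$$

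The last entry records the line $\mathbb Fv$ when $\|Z\|<1$, and vanishes when $\|Z\|=1$.

Let $X_\mu$ be the fiber of the projection $X\to S^{k-1}$. It is a point if $M_\mu\subseteq\mathbb S$, and a ball if (10) holds with $\dim E_\mu=1$. In the remaining case, $d_\mu\ge2\theta r$. Then $X_\mu$ contains a copy of the sphere $M_\mu\cap\mathbb S$, whose complement is homeomorphic to the product of $\mathbb R^{d_\mu}$ and the projective space of $E_\mu$. The compactly supported cohomology of this product vanishes below degree $d_\mu$. Hence $\widetilde H^l(X_\mu)$ injects into $\widetilde H^l(S^{d_\mu-1})$ for $l<d_\mu$, and $X_\mu$ is $(d_\mu-2)$-acyclic.

By (9), every fiber is $(k-2)$-acyclic. By (T1), $H^{k-1}(S^{k-1})\to H^{k-1}(X)$ is injective.

*Step 2: The space $Y$.* Let $\widetilde Y$ consist of the quadruples $(\mu,v,Z,T)$ such that $(\mu,v,Z)$ is admissible,

$$\|Z+T\|=1,\qquad\langle Z,T\rangle\ge0,\tag{11}$$

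and at least one of the following conditions holds:

- (A) $T\in E_\mu^r$;
- (B) $G_{v,Z}u=0$ and $Tu\in\mathbb Fv$ for some unit vector $u\in\mathbb F^r$.

These conditions are closed, so $\widetilde Y$ is compact. Condition (B) depends on $v$ only through $\mathbb Fv$, because $G_{\omega v,Z}(\omega u)=G_{v,Z}u$ for $|\omega|=1$. Let $Y$ be the image of $\widetilde Y$ under

$$(\mu,v,Z,T)\mapsto(\mu,Z,(1-\|Z\|^2)vv^*,T).$$

We claim that the fibers of the projection $Y\to X$ are $(k-2)$-acyclic.

If $\|Z\|=1$, then (11) forces $T=0$, and the fiber is a point. Let $\|Z\|<1$. Each ray from the origin contains exactly one $T$ with $\|Z+T\|=1$. In the notation of Appendix A, with $K=\ker G_{v,Z}$, the map $T\mapsto T/\|T\|$ is therefore a homeomorphism from the fiber onto

$$\Sigma(E_\mu)\cup D(\mathbb F^n).$$

There are three cases.

1. *$\dim E_\mu=1$.* The unconstrained minimizers of $h_\mu$ form the flat $L(Z,v)$. If $K=\{0\}$, Lemma 3.1(iii) would make $(\mu;-\sigma(\mu))$ a hollow multiplier whose flat meets the interior of $\mathbb B$. This is excluded, so $K\ne\{0\}$. Then $\Sigma(E_\mu)\subseteq D(\mathbb F^n)$, and $D(\mathbb F^n)$ is $(k-2)$-acyclic by Lemma A.1, since $k\le m_*-1$.

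2. *$\dim E_\mu\ge2$ and $K=\{0\}$.* The set $D(\mathbb F^n)$ is empty, and $\Sigma(E_\mu)$ is $(k-2)$-acyclic by (9).

3. *$\dim E_\mu\ge2$ and $K\ne\{0\}$.* Both sets are $(k-2)$-acyclic, as in the preceding cases. Their intersection is $D(E_\mu)$. It is $(k-3)$-acyclic by the first assertion of Lemma A.1, since $k\le\theta(2r-1)+1$. By the Mayer–Vietoris sequence, the union is $(k-2)$-acyclic.

This proves the claim. By (T1) and Step 1, the map

$$\pi:Y\to\mathbb R^k\setminus\{0\},\qquad\pi(\mu,Z,S,T)=-\mu,$$

induces a nonzero map on $H^{k-1}$.

*Step 3: The homotopy.* On $\widetilde Y$, define

$$\Phi_s=\Phi(v,Z+sT),\qquad0\le s\le1.$$

If $\|Z\|<1$, this value depends on $v$ only through $vv^*$. If $\|Z\|=1$, it equals $f(Z)$. Since $\widetilde Y\times[0,1]\to Y\times[0,1]$ is a quotient map, $\Phi_s$ descends to a continuous homotopy on $Y$.

This homotopy avoids the origin. Note first that $Z+sT\in\mathbb B$.

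- In case (A), either $T=0$ or (10) applies. In both situations $Z+sT\in M_\mu$, so $\mu^T\Phi_s=\beta(\mu)<0$.
- In case (B), Lemma 3.1(iv) gives $G_{v,Z+sT}u=0$. By Lemma 3.1(ii), $\Phi_s\in f(\mathbb S)$, so $\Phi_s\ne0$ by (8).

Both $\Phi_0$ and $-\mu$ have a negative inner product with $\mu$, so the segment joining them also avoids the origin. Thus $\pi$ is homotopic in $\mathbb R^k\setminus\{0\}$ to $\Phi_1=f(Z+T)$.

The map $\Phi_1$ factors through the sphere $\mathbb S$, which has dimension $\theta nr-1$. By (9) and $k\ge2$, we have $H^{k-1}(\mathbb S)=0$. Hence $\pi$ induces the zero map on $H^{k-1}$, contradicting Step 2. □
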